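\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\begin{document}
\title{How Fast Can a Price-Maker Learn to Bid\\ from Noisy Forecasts?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A price-maker wind power producer can learn its bid volume from $d$ market forecasts with a Lipschitz contextual bandit algorithm, at worst-case regret $T^{(d+2)/(d+3)}$ over $T$ auctions. We determine how far this rate can be improved when the forecasts equal a hidden i.i.d.\ market state plus an independent error of scale $\sigma$, and the expected revenue in each state is Lipschitz in the bid. If the error density lies in a known family obeying tail, variation and entropy bounds, then regret $\sigma^{-d/4}T^{3/4}$ is attainable, by an inefficient algorithm. The exponent of $T$ therefore does not grow with $d$. A lower bound, whose error density depends on $T$, shows that the smaller of the two rates is optimal for every $\sigma\le1/10$. For densities with any fixed number of bounded derivatives, the worst-case exponent still tends to $3/4$ as $d$ grows. For independent Student errors, the minimax regret is $\min\{T^{(d+2)/(d+3)},\sigma^{-d/3}T^{2/3}\}$. All rates hold up to logarithmic factors, with $d$ and the feedback delay fixed, and have counterparts for vector-valued bids.
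\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{ind} power is sold a day before it is produced, and the difference is settled at a real-time price. A large wind power producer (WPP) moves both prices with its own bid, in a way that it does not know in advance. It must therefore learn from its revenues how to turn forecasts into bids.

Singhal, Fochesato, Aolaritei and D\"orfler~\cite{singhal} cast this task as a Lipschitz contextual bandit and adapt the contextual zooming algorithm of Slivkins~\cite{slivkins} to daily feedback. For a fixed delay, their regret bound is of order $T^{(d_c+1)/(d_c+2)}\log T$, where $d_c$ is the zooming dimension. With $d$ forecasts and $q$ bid parameters, $d_c$ can be as large as $d+q$. It is never smaller than $d$, since every context has an optimal bid. The guarantee thus approaches linear regret as forecasts are added, and the authors recommend keeping their number small. For general Lipschitz rewards, the worst-case exponent cannot be improved~\cite{lu,slivkins}.

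However, a forecast is a special kind of context. Revenue is determined by the state of the market, and the forecast is a noisy reading of that state. The experiments in~\cite{singhal} generate price forecasts in exactly this way, by adding Student noise to historical values, but the regret analysis does not use this structure. We ask how much it can be worth.

Earlier improvements on the Lipschitz rate restrict the reward function. For example, \cite{hu} assumes higher smoothness, for which the exponent still tends to one as $d$ grows. Sparsity is assumed in~\cite{li} and a single-index form in~\cite{ma}. Noisy contexts are treated in~\cite{kirschner} for linear and kernel rewards with known context distributions, and in~\cite{kim} for linear rewards. In statistics, Gaussian noise is known to permit nearly parametric estimation of mixture densities and posterior means~\cite{saha}. That effect relies on the extreme smoothness of the Gaussian density. Our main upper bound allows discontinuous error densities and an arbitrary dependence of the revenue on the state.

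\noindent\textbf{Contributions.} We consider i.i.d.\ hidden states, additive errors of scale $\sigma$, a fixed delay, and revenues that are Lipschitz in the bid. Up to logarithmic factors, we prove the following.
\begin{itemize}
\item For every admissible family of error densities (Definition~\ref{def:adm}), average regret $(\sigma^dT)^{-1/(2q+2)}$ is attainable. In the exponent, $d+q$ is replaced by $2q$. The errors may, for instance, be independent with unknown bounded unimodal densities and tails no heavier than Cauchy.
\item Under the Lipschitz condition of~\cite{singhal}, the smaller of this rate and the worst-case rate of~\cite{singhal} is optimal for the worst admissible density, for all $T$ and all $\sigma\le1/10$. Bounding a fixed number of derivatives of the density does not give a better exponent that is valid for all $d$.
\item Under the same condition and independent Student errors, the minimax average regret is the smaller of $(\sigma^dT)^{-1/(q+2)}$ and the worst-case rate of~\cite{singhal}.
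\end{itemize}

\noindent\textbf{Outline.} Sections~\ref{sec:market} and~\ref{sec:setting} introduce the forecast model and the learning problem. Section~\ref{sec:alg} gives the algorithm and its guarantee, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:concl} the remaining questions. Proofs are in the appendices.

\section{Noisy forecasts in short-term power markets}\label{sec:market}
\subsection{Market state and revenue}
A WPP with day-ahead dispatch $v$ and generation $g$ earns $\lambda^Sv+\lambda^I(g-v)$, where the spot price $\lambda^S$ and the imbalance price $\lambda^I$ both react to $v$. If volumes, prices and price sensitivities are bounded, this revenue is Lipschitz in $v$ in every state of the market. Like~\cite{singhal}, we do not otherwise model the market clearing.

After normalization, the quantities being forecast form a state $Z\in[0,1]^d$ with unknown law $P$. A bid is a point $f\in[0,1]^q$, where $d,q\ge1$. The expected revenue of bid $f$ in state $z$ is an unknown measurable function $m(f,z)\in[0,1]$. Throughout, $\|\cdot\|$ is the maximum norm.

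\subsection{Forecast errors}
The WPP sees the forecast $x=Z+\sigma U$, where $0<\sigma\le1$ and $U$ is independent of $Z$ with density $k$. Write $k_\sigma(u)=\sigma^{-d}k(u/\sigma)$. The density of the forecast and the expected revenue given the forecast are
\begin{equation}\label{eq:mu}
p(x)=\int k_\sigma(x-z)\,P(dz),\qquad
\mu(f,x)=\frac1{p(x)}\int m(f,z)\,k_\sigma(x-z)\,P(dz).
\end{equation}
The WPP knows $\sigma$ and a family $\cK$ that contains $k$.

\begin{definition}[Admissible errors]\label{def:adm}
Let $B,L\ge1$. A family $\cK$ of densities on $\R^d$ is $(B,L)$-admissible if
\begin{enumerate}
\item $k(u)\le B\prod_{j=1}^d(1+|u_j|)^{-2}$ for all $k\in\cK$ and $u\in\R^d$;
\item $\|k(\cdot+h)-k\|_{L^1}\le L\|h\|$ for all $k\in\cK$ and $h\in\R^d$;
\item for each $\eta\in(0,1]$, $\cK$ contains an $\eta$-net in $L^1$ whose size has logarithm at most $B\eta^{-2}\log(2/\eta)$.
\end{enumerate}
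\end{definition}

The third condition is void when $k$ is known, and $L$ will enter our bounds only through its logarithm. One admissible family consists of \emph{all} product densities whose factors are unimodal and bounded by $b(1+|u|)^{-2}$, with $B$ and $L$ depending only on $b$ and $d$ (Appendix~\ref{app:adm}). For suitable $b$ it contains uniform, Laplace, Gaussian and Student errors.

\section{Problem setting}\label{sec:setting}
An instance is a triple $(P,m,k)$. In each round $t=1,\dots,T$, with $T\ge2$:
\begin{enumerate}
\item a fresh independent pair $(Z_t,U_t)$ is drawn, and the WPP observes $x_t=Z_t+\sigma U_t$;
\item the WPP submits $f_t$ and earns $\pi_t\in[0,1]$, whose mean given the past and $(Z_t,x_t,f_t)$ is $m(f_t,Z_t)$.
\end{enumerate}
Revenues are reported in batches of $W$ rounds, with $W=24$ in the day-ahead market. States are never reported. As in~\cite{singhal}, the benchmark is the oracle that knows $\mu$ and sees the same forecasts:
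\[
R(T)=\E\sum_{t=1}^T\Big[\max_f\mu(f,x_t)-\mu(f_t,x_t)\Big].
\]

\begin{assumption}[Continuity in the bid]\label{as:bid}
$|m(f,z)-m(f',z)|\le\|f-f'\|$ for all $f,f',z$.
\end{assumption}
\begin{assumption}[Continuity in the forecast]\label{as:ctx}
$\mu$ has a version with $|\mu(f,x)-\mu(f,x')|\le\|x-x'\|$ for all $f,x,x'$.
\end{assumption}

Together these imply the Lipschitz condition of~\cite{singhal} for the metric $\|f-f'\|+\|x-x'\|$. Let $R^\star(\cK)$ be the minimax value of $R(T)$ over instances that satisfy both assumptions and have $k\in\cK$. Three rates will appear:
\[
\eps_0=T^{-\frac1{d+q+2}},\qquad
\eps_1=(\sigma^dT)^{-\frac1{2q+2}},\qquad
\eps_2=(\sigma^dT)^{-\frac1{q+2}}.
\]
Up to a logarithm, $\eps_0$ is the worst-case average regret guaranteed in~\cite{singhal}. Positive constants $c,C$ may change from line to line. They depend only on $d,q,W$, and on the parameters $\beta$ and $\nu$ where these occur. We put $\Lambda=\log(2LT)$. The notation $\tO$ hides such constants, the dependence on $B$, and a power of $\Lambda$ that may depend on $d$.

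\section{Online bidding algorithm}\label{sec:alg}
\subsection{Algorithm description}
Let $\cG_j=\{0,2^{-j},\dots,1-2^{-j}\}^q$ be the grid of $K_j=2^{jq}$ bids at level $j$. Let $\rho_jf=2^{-j}\lfloor2^jf\rfloor$ denote coordinatewise rounding to that grid. Algorithm~\ref{alg:ts} is Thompson sampling on a finest grid $\cG_J$. Its prior is drawn from a mixture that is fixed offline by solving a zero-sum game, so the guarantee holds for each instance. We use the algorithm to identify the attainable rate; it is not computationally efficient.

\begin{algorithm}[h]
\caption{Bidding from noisy forecasts (one copy for each of the $W$ hours of a batch)}\label{alg:ts}
\begin{algorithmic}[1]
\State \textbf{Input}: level $J$, a finite set $\Omega$ of instances, a finite mixture of priors on $\Omega$
\State Draw one prior from the mixture
\For{each round $t$ of this copy}
\State Observe $x_t$ and update the posterior
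\State Draw an instance from the posterior and submit its best bid in $\cG_J$ for $x_t$
\State When $\pi_t$ is reported, draw a bit with mean $\pi_t$ and update the posterior with this bit
\EndFor
\end{algorithmic}
\end{algorithm}

Ties are broken in a fixed order. If the history has likelihood zero under the prior, the bid is arbitrary.

\subsection{Regret analysis}
\begin{theorem}[Regret bound]\label{th:upper}
Let $\cK$ be $(B,L)$-admissible. There are inputs for which Algorithm~\ref{alg:ts} satisfies
\[
R(T)\le C\Lambda^{5/2}B^{\frac1{2q+2}}\,T\eps_1
\]
on every instance that has $k\in\cK$ and obeys Assumption~\ref{as:bid}. Moreover, $R^\star(\cK)\le\tO(T\min\{\eps_0,\eps_1\})$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The first bound needs no continuity in the state or in the forecast. For a scalar bid and fixed $\sigma$, it is $\tO(T^{3/4})$ for every $d$. When $d>2q$, its exponent is smaller than that of~\cite{singhal} on every instance, because $d_c\ge d$.

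The idea is to split $\mu$ into increments between consecutive bid grids. By~\eqref{eq:mu}, each increment is an average over states, so Maurey's sampling argument~\cite{pisier} approximates it with a number of states that depends on $d$ only through a factor of order $\sigma^{-d}$. Coarse increments are large and need many states, but they involve few bids. Fine increments involve many bids and need few states. If the description of level $j$ has length $H_j$, we bound the regret by about $\sum_j\sqrt{TK_jH_j}$. The usual bound $\sqrt{TK_J\sum_jH_j}$ would give only $T^{4/5}$ for a scalar bid.

The argument builds on the information ratio of Russo and Van Roy~\cite{russo}, its quantized form~\cite{dong}, and its contextual form~\cite{neu}, which uses the decoupling inequality of~\cite{zhang}. The passage from Bayesian to worst-case regret follows~\cite{bubeck}. Chaining has been used in bandits in~\cite{cesa,gouverneur}. The step that we add is to reveal the descriptions \emph{from fine to coarse}, which lets each level pay only for the bids on its own grid.

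\section{Lower bounds}\label{sec:lower}
\subsection{Hard instances}
We imprint a fine pattern of signs on the error density, and perturb the revenue of a bid by a shifted copy of the same pattern. Averaging over the hidden state correlates the two patterns. The bid then gains noticeably at one narrow range of forecasts, and all other forecasts together carry only a comparable amount of information about that gain. Each of $K$ bids can hide one such peak in every block of side of order $\sigma$. With $K$ possible positions per block, the WPP faces about $\sigma^{-d}K^2$ bid--position pairs. This is the origin of the dimension $2q$.

\subsection{Results}
All lower bounds below hold even if $P$ and $k$ are known and there is no delay.

\begin{theorem}[Matching lower bound]\label{th:lower}
For every $T\ge2$ and $\sigma\le1/10$, there is a product density $k$, depending on $T$ and $\sigma$, such that $\{k\}$ is $(C,CT)$-admissible and
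\[
R^\star(\{k\})\ge c\,T\min\{\eps_0,\eps_1\}.
\]
\end{theorem}

For $L=CT$ we have $\Lambda=\mathcal O(\log T)$, so Theorems~\ref{th:upper} and~\ref{th:lower} agree up to logarithms in both $T$ and $\sigma$. In particular, when $d\le q$, admissible noise alone does not improve the worst-case rate of~\cite{singhal}. The density in Theorem~\ref{th:lower} may oscillate faster as $T$ grows. The next result keeps its smoothness fixed.

\begin{theorem}[Smooth errors]\label{th:smooth}
Let $\beta\ge1$ be an integer and $d_\beta=2dq/(d+\beta q)$. For every $T\ge2$ and $\sigma\le1/10$, there is a density $k$ supported in $[-2,2]^d$, with all derivatives of order at most $\beta$ bounded by $C$, such that
\[
R^\star(\{k\})\ge c\,\sigma\,T^{(d_\beta+1)/(d_\beta+2)}.
\]
\end{theorem}

Since $d_\beta\to2q$ as $d\to\infty$, the exponent in Theorem~\ref{th:upper} is the best one that holds for all $d$, at any fixed order of smoothness. Student errors, which are analytic, allow more.

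\begin{theorem}[Student errors]\label{th:student}
Let $k$ be the product of $d$ Student densities with $\nu\ge1$ degrees of freedom. For every $T\ge2$ and $\sigma\le1$,
\[
c\,T\min\{\eps_0,\eps_2\}\le R^\star(\{k\})\le\tO\big(T\min\{\eps_0,\eps_2\}\big).
\]
\end{theorem}

The proofs are in Appendices~\ref{app:plant}--\ref{app:student}. For fixed $\sigma$, the exponent in Theorem~\ref{th:student} is that of a Lipschitz bandit with no context~\cite{kleinberg}. Its upper bound is a standard combination of polynomial approximation and a linear bandit algorithm. Table~\ref{tab:rates} collects the exponents.

\begin{table}[h]
\caption{Exponent of $T$ in the minimax regret, for a scalar bid and fixed $\sigma\le1/10$.}\label{tab:rates}
\centering
\begin{tabular}{l|c|c}
Contexts & Lower bound & Upper bound\\\hline
Arbitrary Lipschitz model~\cite{lu,slivkins,singhal} & $(d+2)/(d+3)$ & $(d+2)/(d+3)$\\
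Worst admissible errors & $3/4$ & $3/4$\\
Worst admissible errors with $\beta\le d$ bounded derivatives & $(3d+\beta)/(4d+2\beta)$ & $3/4$\\
Independent Student errors & $2/3$ & $2/3$
\end{tabular}
\end{table}

The experiments in~\cite{singhal} have $d=3$ and $q=1$. If their contexts are idealized as i.i.d.\ with independent Student errors, the minimax regret is $\min\{T^{5/6},T^{2/3}/\sigma\}$ up to logarithms. The gain begins when $T$ exceeds about $\sigma^{-6}$. Their values $\sigma=0.05$ and $T=15252$ lie well below this threshold. Constants aside, their worst-case rate is thus the right one at the simulated horizon, and it is polynomially improvable for longer horizons.

\section{Conclusion}\label{sec:concl}
With admissible forecast errors of fixed scale, the regret exponent of a price-maker is bounded in terms of the bid dimension alone. For a scalar bid, the worst admissible errors give the exponent $3/4$ and Student errors give $2/3$. The number of forecasts still matters through a power of $\sigma^{-d}$, and the lower bounds show that this factor is necessary.

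Several questions remain. We do not determine the exponent for a fixed order of smoothness and fixed $d$. For uniform or Laplace errors and a scalar bid, our results and~\cite{kleinberg} only place it between $2/3$ and $3/4$. An efficient algorithm attaining Theorem~\ref{th:upper} is also open, as is the case of serially dependent states. Finally, our lower bounds concern the formulation of~\cite{singhal}, which is agnostic to the market structure, and a known clearing model may allow faster learning.

\appendices

\section{Independent unimodal errors are admissible}\label{app:adm}
The first condition of Definition~\ref{def:adm} holds with $b^d$. Each factor has total variation at most $2b$, so the second holds with $L=2bd$. For the third, discard $|u|>b/\eta$ from a factor and average it over intervals of length at most $\eta/b$. Each step changes it by at most $2\eta$ in $L^1$. The result lies in the unit ball of a normed space of dimension $\mathcal O(b^2\eta^{-2})$, which has an $\eta$-net of log-size $\mathcal O(b^2\eta^{-2}\log(2/\eta))$. The distance between two product densities is at most the sum of the distances between their factors. Moving the nets into the family and rescaling $\eta$ gives the claim.

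\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
Running $W$ copies removes the delay and multiplies a regret bound by at most $W$, so we take $W=1$ in all upper bounds. We also replace $\pi_t$ by the random bit with mean $\pi_t$. Given the past, $x_t$ and $f_t$, the reward is then Bernoulli with mean $\mu(f_t,x_t)$. \emph{Grid regret} means regret against the best bid in $\cG_J$ for each forecast.

\subsection{Thompson sampling with several resolutions}
\begin{lemma}\label{lem:ts}
Consider a prior on a finite set of instances. For $0\le j\le J$, let $\Theta_j$ be a finite set of bounded functions on $\cG_j\times\R^d$. Suppose that each instance is assigned $\theta_0\in\Theta_0,\dots,\theta_J\in\Theta_J$ such that
\[
e(x):=\max_{f\in\cG_J}\Big|\mu(f,x)-\sum_{j=0}^J\theta_j(\rho_jf,x)\Big|
\quad\text{satisfies}\quad\int e(x)p(x)\,dx\le\zeta .
\]
Then the grid regret of Thompson sampling, averaged over the prior, is at most
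\[
\sum_{j=0}^J\sqrt{\tfrac12\,TK_j\log|\Theta_j|}+(4J+6)\zeta T .
\]
\end{lemma}

\begin{proof}
Fix a round $t$. Let $H$ be the history including $x_t$, write $\mu(f)=\mu(f,x_t)$, and let $f^\star$ be the best grid bid of the true instance. Let $Q$ be the law of $f^\star$ given $H$. Given $H$, the bid $f_t$ has law $Q$ and is independent of the instance. For $0\le j\le J+1$ and $f\in\cG_J$, put
\[
M_j(f)=\E[\mu(f)\mid H,\theta_j,\dots,\theta_J],\qquad
e_j=\E[e(x_t)\mid H,\theta_j,\dots,\theta_J].
\]
For $j=J+1$ the conditioning is on $H$ alone. Given the instance, $x_t$ has density $p$, so $\E e_j\le\zeta$. Let $D_j=M_j-M_{j+1}$. Since $\E\mu(f_t)=\E M_{J+1}(f_t)=\E M_{J+1}(f^\star)$,
\begin{equation}\label{eq:tele}
\E[\mu(f^\star)-\mu(f_t)]=\E[\mu(f^\star)-M_0(f^\star)]+\sum_{j=0}^J\E D_j(f^\star).
\end{equation}
For all $f$ we have $|\mu(f)-M_0(f)|\le e(x_t)+e_0$. The first term on the right is therefore at most $2\zeta$.

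Now substitute $\sum_i\theta_i(\rho_if,x_t)$ for $\mu(f)$ in the definition of $D_j(f)$. This changes $D_j(f)$ by at most $e_j+e_{j+1}$. The terms with $i>j$ cancel, because they are measurable under both conditionings. The remaining terms depend on $f$ only through $\rho_jf$. Hence
\begin{equation}\label{eq:flat}
|D_j(f)-D_j(f')|\le2(e_j+e_{j+1})\qquad\text{whenever }\rho_jf=\rho_jf'.
\end{equation}
For $v\in\cG_j$, let $Q_j(v)=\sum_{f:\rho_jf=v}Q(f)$. When $Q_j(v)>0$, let $\bar D_j(v)$ be the $Q$-average of $D_j$ over $\{f:\rho_jf=v\}$. Put $v^\star=\rho_jf^\star$. By~\eqref{eq:flat}, $\E D_j(f^\star)\le\E\bar D_j(v^\star)+4\zeta$. The Cauchy--Schwarz and Jensen inequalities give
\[
\big(\E\bar D_j(v^\star)\big)^2
\le\E\frac1{Q_j(v^\star)}\;\E\big[Q_j(v^\star)\bar D_j(v^\star)^2\big]
\le K_j\,\E\sum_vQ_j(v)\bar D_j(v)^2
\le K_j\,\E D_j(f_t)^2 .
\]
Given $(H,f_t,\theta_j,\dots,\theta_J)$, the reward is Bernoulli with mean $M_j(f_t)$, and likewise for $j+1$. Pinsker's inequality thus yields
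\[
2\,\E D_j(f_t)^2\le I(\theta_j;\pi_t\mid H,f_t,\theta_{j+1},\dots,\theta_J).
\]
By the chain rule, these mutual informations sum over $t$ to at most the information between $\theta_j$ and the whole transcript given $\theta_{j+1},\dots,\theta_J$. That is at most $\log|\Theta_j|$. Summing~\eqref{eq:tele} over $t$ and applying Cauchy--Schwarz once more proves the lemma.
\end{proof}

\subsection{Short descriptions of an instance}
For $k\in\cK$ and $z\in[0,1]^d$,
\[
k_\sigma(x-z)\le\bar k(x):=B\sigma^{-d}\prod_{j=1}^d\Big(1+\frac{\operatorname{dist}(x_j,[0,1])}\sigma\Big)^{-2},
\qquad\Gamma:=\int\bar k=B(2+1/\sigma)^d\le3^dB\sigma^{-d}.
\]
If $\Gamma\ge T$, the first bound of the theorem is trivial. Otherwise $\sigma>1/T$, and we choose $J\ge0$ so that
\[
(\Gamma/T)^{\frac1{2q+2}}\le\eps:=2^{-J}<2(\Gamma/T)^{\frac1{2q+2}}.
\]
In particular, $J+1\le C\Lambda$.

\begin{lemma}\label{lem:code}
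There are sets $\Theta_j$ with $\log|\Theta_j|\le C\Gamma\Lambda4^{J-j}K_j$ such that every instance with $k\in\cK$ obeying Assumption~\ref{as:bid} meets the hypothesis of Lemma~\ref{lem:ts} with $\zeta=C(J+1)\sqrt\Lambda\,\eps$.
\end{lemma}

\begin{proof}
Fix $j$, and put $\eta=2^{j-J}$ and $n=\lceil\Gamma\eta^{-2}\rceil$. Let $\Theta_j$ consist of the functions
\[
\theta(v,x)=2^{-j}\,\frac{\sum_{i=1}^ns_{iv}\,k'_\sigma(x-z_i')}{\sum_{i=1}^nk'_\sigma(x-z_i')},\qquad 0/0:=0 .
\]
Here $k'$ belongs to the $\eta$-net of $\cK$, the points $z_i'$ belong to a grid of mesh $\sigma\eta/L$ in $[0,1]^d$, and $s_{iv}\in\{\pm1\}$ for $v\in\cG_j$. Then
\[
\log|\Theta_j|\le B\eta^{-2}\log(2/\eta)+nd\log\big(2+L/(\sigma\eta)\big)+nK_j\log2\le C\Gamma\Lambda\eta^{-2}K_j .
\]

Given an instance, let $h_0(0,z)=m(0,z)$ and $h_j(v,z)=2^j[m(v,z)-m(\rho_{j-1}v,z)]$ for $j\ge1$. Assumption~\ref{as:bid} gives $|h_j|\le1$. With $u_j(v,x)=\int h_j(v,z)k_\sigma(x-z)P(dz)$, telescoping gives
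\begin{equation}\label{eq:levels}
p(x)\mu(f,x)=\sum_{j=0}^J2^{-j}u_j(\rho_jf,x),\qquad f\in\cG_J .
\end{equation}
Draw $n$ independent copies of the following: a state $z_i\sim P$, and signs $s_{iv}$ with conditional means $h_j(v,z_i)$. The averages
\[
\hat u(v,x)=\frac1n\sum_is_{iv}k_\sigma(x-z_i),\qquad\hat p(x)=\frac1n\sum_ik_\sigma(x-z_i)
\]
have means $u_j(v,x)$ and $p(x)$. We use symmetrization and the standard fact that the largest absolute value of $K$ Rademacher sums, each with coefficients of Euclidean norm at most $a$, has mean at most $a\sqrt{2\log2K}$. Since $\E k_\sigma(x-z_i)^2\le\bar k(x)p(x)$, this gives
\[
\E\max_v|\hat u(v,x)-u_j(v,x)|\le2\sqrt{2\log(2K_j)\,\bar k(x)p(x)/n}.
\]
The same bound holds for $\E|\hat p(x)-p(x)|$. As $\int\sqrt{\bar kp}\le\sqrt\Gamma$, some outcome of the draw satisfies
\[
\int\Big(\max_v|\hat u-u_j|+|\hat p-p|\Big)dx\le C\sqrt\Lambda\,\eta .
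\]
Round $k$ and the $z_i$ to their nets, and call the resulting averages $u'$ and $p'$. Each kernel moves by at most $2\eta$ in $L^1$, so the last display holds for $u',p'$ with an extra $4\eta$. Take $\theta_j=2^{-j}u'/p'\in\Theta_j$. Since $|u'|\le p'$, we have $|p\,u'/p'-u_j|\le|p-p'|+|u'-u_j|$. Therefore
\[
\int\max_v\big|p\,\theta_j-2^{-j}u_j\big|\,dx\le C2^{-j}\sqrt\Lambda\,\eta=C\sqrt\Lambda\,\eps .
\]
Sum over $j$ and use~\eqref{eq:levels}.
\end{proof}

\subsection{From priors to the worst case}
Since $q\ge1$, we have $K_j\log|\Theta_j|\le C\Gamma\Lambda4^{J-j}4^{jq}\le C\Gamma\Lambda\eps^{-2q}$. Also $\sqrt{\Gamma T}\,\eps^{-q}\le\eps T$. By the two lemmas, Thompson sampling under any finitely supported prior has average grid regret at most $\bar R:=C\Lambda^{5/2}\eps T$.

The functions $p$ and $a_f=p\,\mu(f,\cdot)$ lie in the closed convex hull in $L^1$ of zero and the kernels $k_\sigma(\cdot-z)$, $k\in\cK$, $z\in[0,1]^d$. These kernels form a totally bounded set by Definition~\ref{def:adm}, and hence so does the hull. The instances therefore have a finite $T^{-2}$-net $\Omega$ for the distance
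\[
\|p-\tilde p\|_{L^1}+\sum_{f\in\cG_J}\|a_f-\tilde a_f\|_{L^1}.
\]
Consider two instances within distance $T^{-2}$. Their oracle values $\int\max_{f\in\cG_J}a_f$ differ by at most $T^{-2}$. For any rule that bids in $\cG_J$, the laws of one round differ by at most $T^{-2}$ in total variation, so the laws of the transcripts differ by at most $1/T$. The grid regrets thus differ by at most $2$.

Each prior on $\Omega$ defines a Thompson sampler, and thereby a vector of grid regrets in $[0,T]^\Omega$. For every probability vector on $\Omega$, one of these regret vectors has weighted average at most $\bar R$. By the minimax theorem, some finite convex combination of them has all entries at most $\bar R+1$. With this mixture as input, $R(T)\le\bar R+3+\eps T$ on every instance, where $\eps T$ accounts for the grid. This is the first bound.

\subsection{The rate $\eps_0$}
It remains to show $R^\star(\cK)\le\tO(T\eps_0)$. This is the uniform partition bound of~\cite{lu,slivkins}, and we only check that unbounded forecasts do no harm. Forecasts outside $[-T,T]^d$ have probability at most $CB/T$. Split each unit cube of $[-T,T]^d$ into $\lceil1/\eps_0\rceil^d$ cells. In each cell run the upper confidence bound algorithm on a grid of $K=\lceil1/\eps_0\rceil^q$ bids. Its regret after $n\le T$ rounds is at most $C\sqrt{Kn\log T}$~\cite[Ch.~7]{book}. The unit cube with corner $i\in\mathbb Z^d$ has probability at most $CB\prod_j(1+|i_j|)^{-2}$. By Cauchy--Schwarz within each unit cube, the square roots of all cell probabilities sum to at most $C\sqrt B\,\eps_0^{-d/2}\log^dT$. Both assumptions and Jensen's inequality now give
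\[
R(T)\le\tO\Big(\eps_0T+\sqrt{T\eps_0^{-d-q}}\Big)=\tO(T\eps_0).
\]
The WPP runs whichever of the two algorithms has the smaller bound.\hfill$\square$

\section{A planting lemma}\label{app:plant}
All lower bounds use the following variant of the change-of-measure argument of~\cite{auer}. For a scale $\lambda\in(0,1/2]$, split the bid space into $K=\lceil1/\lambda\rceil^q$ equal cubes $F_a$. Their half-side $\delta$ lies in $[\lambda/4,\lambda/2]$. Let $\psi_a(f)$ be the distance from $f$ to the boundary of $F_a$ if $f\in F_a$, and zero otherwise. Any combination of the $\psi_a$ with coefficients in $[-1,1]$ is $1$-Lipschitz and bounded by $\delta\le1/4$.

Suppose that the learner observes i.i.d.\ contexts $y_t$ with a fixed law. For $g\le G$ and $1\le i\le N$, where $N\le K$, let $A_{g,i}$ be functions of the context with values in $[-1,1]$. Assume that functions with different $g$ have disjoint supports, that $\E A_{g,i}(y_t)^2$ does not depend on $(g,i)$, and that $\sum_{g,i}A_{g,i}^2\le S$ everywhere. Put $A_{g,0}=0$.

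Draw independent labels $\ell(a,g)$, equal to each of $1,\dots,N$ with probability $1/(2K)$ and to $0$ otherwise. Rewards are Bernoulli with mean
\begin{equation}\label{eq:planted}
\frac12+\sum_{a,g}\psi_a(f)\,A_{g,\ell(a,g)}(y).
\end{equation}
For each $(g,i)$, the probability that some $a$ has $\ell(a,g)=i$ is
\begin{equation}\label{eq:third}
1-\big(1-\tfrac1{2K}\big)^K\ge\tfrac13 .
\end{equation}

\begin{lemma}\label{lem:plant}
For every algorithm and every $t\le T$, on average over the labels,
\[
\E\pi_t-\frac12\le\delta\sqrt S\,\bigg(\frac1K+2\sqrt{\frac{\delta^2ST}{KGN}}\bigg)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\PP$ be the law of the transcript, and $\PP_{a,g,i}$ its law given $\ell(a,g)=i$. The label $0$ has probability at least $1/2$, so $\PP_{a,g,0}\le2\PP$. For $|u|\le1/4$, the relative entropy from Bernoulli$(1/2)$ to Bernoulli$(1/2+u)$ is at most $16u^2/3$. The chain rule, and convexity over the other labels, give
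\[
\mathrm{KL}(\PP_{a,g,0}\,\|\,\PP_{a,g,i})\le\frac{32}3\delta^2\sum_{s=1}^T\E\big[\mathbf 1\{f_s\in F_a\}A_{g,i}(y_s)^2\big].
\]
The right sides sum over $(a,g,i)$ to at most $32\delta^2ST/3$. Let $\tau_{a,g,i}$ be the total variation distance between the two laws. By Pinsker's and Jensen's inequalities, the average $\bar\tau$ of these $KGN$ distances is at most $4\sqrt{\delta^2ST/(KGN)}$.

The context $y_t$ is independent of the labels and the past. Hence, for every $y$,
\[
\PP_{a,g,i}(f_t\in F_a\mid y_t=y)\le2\,\PP(f_t\in F_a\mid y_t=y)+\tau_{a,g,i}.
\]
At most one term of the sum in~\eqref{eq:planted} is nonzero at $(f_t,y_t)$. The second moment of that sum is therefore at most
\[
\frac{\delta^2}{2K}\sum_{a,g,i}\E\Big[A_{g,i}(y_t)^2\big(2\,\PP(f_t\in F_a\mid y_t)+\tau_{a,g,i}\big)\Big]
\le\delta^2S\Big(\frac1K+\frac{\bar\tau}2\Big),
\]
where we used $\E A_{g,i}(y_t)^2\le S/(GN)$. Taking square roots proves the claim.
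\end{proof}

\section{Proofs of Theorems~\ref{th:lower} and~\ref{th:smooth}}\label{app:rough}
\subsection{The error density}
\begin{lemma}\label{lem:density}
Let $\beta\ge0$ be an integer. There is $n_0=n_0(d,\beta)$ such that the following holds for every integer $n\ge n_0$, with $\alpha=n^{-\beta}$ and $\mathcal I=\{0,\dots,n-1\}^d$. There are a smooth density $k$ supported in $[-2,2]^d$ and a function $s$ supported in $[0,1]^d$, with $|s|\le1$, for which $A(y)=\int k(v)s(v-y)\,dv$ satisfies:
\begin{enumerate}
\item[(a)] $A$ is $C\alpha n$-Lipschitz, and $A(y)\ge c\alpha$ for $\|y\|\le c/n$;
\item[(b)] $\sum_{i\in\mathcal I}A(y-i/n)^2\le C\alpha^2$ for all $y$.
\end{enumerate}
The derivatives of $k$ of order at most $\beta$ are bounded by $C$, and its gradient by $Cn$. For $\beta=0$, $k$ can be taken to be a product density.
\end{lemma}

\begin{proof}
Fix a smooth density $k_0$ supported in $[-2,2]^d$ with $k_0\ge b>0$ on $[0,1]^d$. Fix a nonzero smooth $\phi$ with compact support in $(0,1)^d$, scaled so that $\varphi=\partial_1^{\beta+d}\phi$ has $|\varphi|\le1$. For signs $\chi_i$, $i\in\mathcal I$, extended by zero to $\mathbb Z^d$, put
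\[
s(v)=\sum_i\chi_i\varphi(nv-i),\qquad k=k_0+\alpha bs,\qquad r_l=n^{-d}\sum_i\chi_i\chi_{i-l}.
\]
Since $\int s=0$ and $|s|\le1$, the function $k$ is a density. It has the stated derivative bounds.

We choose the signs by the classical second moment computation for autocorrelations~\cite{newman}. For independent uniform signs and $l\ne0$, the products $\chi_i\chi_{i-l}$ are pairwise orthogonal, so $\E r_l^2\le n^{-d}$. At most $(2n)^d$ shifts contribute, and $r_0=1$. We can thus fix signs with $\sum_lr_l^2\le1+2^d$.

Write $A=A_0+\alpha b\Psi$, where $A_0(y)=\int k_0(v)s(v-y)\,dv$ and
\[
\Psi(y)=\int s(v)s(v-y)\,dv=\sum_lr_l\,\Phi(ny-l),\qquad\Phi(y)=\int\varphi(v)\varphi(v-y)\,dv .
\]
Integrating by parts $\beta+d$ times shows that $A_0$ and its gradient are bounded by $C\alpha n^{-d}$. The function $\Psi$ is $Cn$-Lipschitz, and $\Psi(0)=\int\varphi^2>0$. This proves (a) for large $n_0$.

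The sequence $i\mapsto\Psi(y-i/n)$ is the convolution of $(r_l)$ with $l\mapsto\Phi(ny-l)$. The latter has at most $2^d$ nonzero terms, each of absolute value at most one. Young's inequality gives $\sum_i\Psi(y-i/n)^2\le4^d(1+2^d)$. The contribution of $A_0$ to (b) is at most $Cn^d\alpha^2n^{-2d}$, which proves (b).

For $\beta=0$, apply the construction in one dimension and take the $d$-fold products of $k$ and of $s$. Then $A$ is the product of $d$ one-dimensional functions bounded by one. Since $\alpha=1$, properties (a) and (b) carry over with new constants.
\end{proof}

\subsection{The instances}
Let $P$ be uniform on $[0,1]^d$, so that $Z/\sigma$ is uniform on $[0,1/\sigma]^d$. Place in the latter cube $G=\lfloor1/(10\sigma)\rfloor^d\ge(20\sigma)^{-d}$ disjoint blocks of side $10$, with centers $o_g$. Identify the nonzero labels with $\mathcal I$, so that $N=n^d$. Define
\[
w_{g,i}(z)=s(o_g+i/n-z/\sigma),\qquad
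m(f,z)=\frac12+\sum_{a,g}\psi_a(f)\,w_{g,\ell(a,g)}(z),
\]
where the null label contributes zero. At each $z$ at most one $g$ contributes, so Assumption~\ref{as:bid} holds.

The convolution $k_\sigma*w_{g,i}$ vanishes unless $x/\sigma\in o_g+[-3,3]^d$. For such $x$, every $z$ with $k_\sigma(x-z)>0$ has $z/\sigma$ in block $g$, and hence $p(x)=1$. Consequently, $\mu$ has the form~\eqref{eq:planted} with
\[
A_{g,i}(x)=A(x/\sigma-o_g-i/n).
\]
These functions meet the conditions of Appendix~\ref{app:plant} with $S=C\alpha^2$, by (b). By (a), $\mu$ is $C\delta\alpha n/\sigma$-Lipschitz in $x$.

Also by (a), some $A_{g,i}(x)$ is at least $c\alpha$ with probability at least $GN(c\sigma/n)^d\ge c$. The oracle can always secure $1/2$ by bidding on the boundary of a cube $F_a$. By~\eqref{eq:third}, its average revenue per round is therefore at least $1/2+c\delta\alpha$.

Compare this with Lemma~\ref{lem:plant}, enlarging $n_0$ so that $1/K\le n_0^{-d}$ is small. We obtain a constant $c_1>0$ with the following property. If $n\ge n_0$ and
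\begin{equation}\label{eq:cond}
n^d\le\lambda^{-q},\qquad\lambda\alpha n\le c_1\sigma,\qquad\lambda^2\alpha^2T\le c_1\lambda^{-q}\sigma^{-d}n^d,
\end{equation}
then all the instances satisfy both assumptions, and the learner collects at most half of the oracle's gain over $1/2$. Thus
\begin{equation}\label{eq:lb}
R^\star(\{k\})\ge c\,\lambda\alpha T .
\end{equation}

\subsection{Choice of parameters}
\emph{Theorem~\ref{th:lower}.} Let $\eps=\min\{\eps_0,\eps_1\}$. If $\sigma<\eps$, then $\sigma<\eps_0$ and hence $\eps_2>\eps_0$. The product Cauchy density is $(C,C)$-admissible, so the lower bound of Theorem~\ref{th:student} with $\nu=1$, proved independently below, gives the claim.

If $\sigma\ge\eps$, take $\beta=0$ and
\[
n=n_0\big\lceil\min\{\eps^{-q/d},\sigma/\eps\}\big\rceil,\qquad\lambda=\gamma\eps,
\]
with a small constant $\gamma$. The minimum is at least one, so $n^d\le(2n_0)^d\eps^{-q}$ and $\lambda n\le2n_0\gamma\sigma$. The first two conditions in~\eqref{eq:cond} follow. So does the third, because
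\[
\eps^{-q}\sigma^{-d}n^d\ge\min\{\sigma^{-d}\eps^{-2q},\eps^{-d-q}\}\ge\eps^2T .
\]
Finally $n\le CT$, so $\{k\}$ is $(C,CT)$-admissible, and~\eqref{eq:lb} is the claimed bound.\hfill$\square$

\smallskip
\emph{Theorem~\ref{th:smooth}.} Take
\[
n=n_0\big\lceil T^{1/(2d+2d/q+2\beta)}\big\rceil,\qquad\lambda=\gamma\sigma n^{-d/q},
\]
with a small constant $\gamma$. The first condition in~\eqref{eq:cond} is immediate. The second holds because $\alpha n\le1$. The third holds because $\lambda^2\alpha^2T\le\gamma^2n^{2d}\le\gamma^2\lambda^{-q}n^d$. Now~\eqref{eq:lb} applies with
\[
\lambda\alpha=\gamma\sigma n^{-d/q-\beta}\ge c\,\sigma T^{-1/(d_\beta+2)},
\]
which is the claim.\hfill$\square$

\section{Proof of Theorem~\ref{th:student}}\label{app:student}
\subsection{Lower bound}
Let $\eps=\min\{\eps_0,\eps_2\}$, $n=\lfloor1/\max\{\sigma,\eps\}\rfloor$ and $\lambda=\gamma\eps$, with a small constant $\gamma$. Let $P$ be uniform on the $G=n^d$ points $z_g$ of $\{1/n,\dots,1\}^d$. Use $N=1$ and
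\[
m(f,z_g)=\frac12+\sum_a\psi_a(f)\,\ell(a,g),
\]
with $m=1/2$ at all other states. Assumption~\ref{as:bid} holds.

To check Assumption~\ref{as:ctx}, note that the posterior of $Z$ given $x$ is a product over coordinates. In one coordinate its weights are $w_i\propto b_i^{-(\nu+1)}$, where $b_i^2=\nu\sigma^2+(x-i/n)^2$. Let $*$ index the point nearest to $x$. The logarithmic derivative of each $b_i^{-(\nu+1)}$ is at most $(\nu+1)/b_*$ in absolute value. Hence $|w_i'|\le2(\nu+1)w_i/b_*$, and since $\sum_iw_i'=0$,
\[
\sum_i|w_i'|\le4(\nu+1)(1-w_*)/b_* .
\]
For $i\ne*$ we have $b_i\ge(|i-*|-\frac12)/n$. As $\nu\ge1$,
\[
1-w_*\le\min\Big\{1,\sum_{i\ne*}(b_*/b_i)^2\Big\}\le\min\{1,10n^2b_*^2\}\le\sqrt{10}\,nb_* .
\]
Thus $\sum_i|w_i'|\le Cn$, and $\mu$ is $C\delta n$-Lipschitz in $x$. Since $\delta n\le\gamma$, Assumption~\ref{as:ctx} holds for small $\gamma$.

Rounding $x$ to the nearest $z_g$ recovers the state whenever $\|U\|<1/2$, which has probability at least $c$. Since $m\ge1/2$, \eqref{eq:third} shows that the oracle earns at least $1/2+c\delta$ per round on average.

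We can only help the learner by revealing $Z_t$ together with $x_t$. Lemma~\ref{lem:plant} then applies with $y=(x,z)$, $A_{g,1}(y)=\mathbf 1\{z=z_g\}$ and $S=1$. Here $1/K\le\gamma$ and
\[
\frac{\delta^2T}{KG}\le2^d\gamma^2\,T\eps^{q+2}\max\{\sigma,\eps\}^d\le2^d\gamma^2 .
\]
For small $\gamma$, the learner collects at most half of the oracle's gain. Hence $R^\star(\{k\})\ge c\eps T$.

\subsection{Upper bound}
The rate $\eps_0$ follows from Theorem~\ref{th:upper}, since $\{k\}$ is $(C,C)$-admissible. For the rate $\eps_2$ we may assume $\sigma^dT\ge1$.

Fix $x\in\R^d$ and put $r_j=\max\{\sigma,\operatorname{dist}(x_j,[0,1])\}$. For $z\in[0,1]^d$,
\[
\frac{k_\sigma(x+h-z)}{k_\sigma(x-z)}
=\prod_{j=1}^d\prod_{\pm}\Big(1+\frac{h_j}{x_j-z_j\pm\mathrm i\sqrt\nu\,\sigma}\Big)^{-(\nu+1)/2}.
\]
Each denominator on the right has modulus at least $r_j$. For a small constant $\gamma$, the right side is thus holomorphic and within $1/2$ of one on the complex polydisc $|h_j|\le2\gamma r_j$. By~\eqref{eq:mu}, $\mu(f,x+h)$ is the posterior mean at $x$ of $m(f,Z)$ times this ratio, divided by the posterior mean of the ratio. It is therefore holomorphic and bounded by $3$ on the polydisc.

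In the variables $y_j=h_j/(\gamma r_j)$, Cauchy's estimate bounds each Taylor coefficient of total degree $l$ by $3\cdot2^{-l}$. Consider the box $|h_j|\le\gamma r_j$, and the vector $\phi$ of all monomials in $y$ of degree below $C\log T$ in each variable. It has $D\le C\log^dT$ entries, each in $[-1,1]$. On the box, $\mu(f,\cdot)$ is within $1/T$ of $\phi^\top w$ for some $w$ with $\|w\|_2\le3\cdot2^d$.

The side lengths grow geometrically away from $[0,1]^d$. Hence $N\le C(\sigma^{-1}\log T)^d$ such boxes cover $[-T,T]^d$, and we assign each point to one of them. Forecasts outside this cube have probability at most $C/T$ and cost at most $C$ in total.

Take a grid of $K=\lceil1/\eps_2\rceil^q$ bids. For each pair of a box and a bid, keep the ridge estimate $\hat w=V^{-1}\sum_s\phi_s\pi_s$, where $V=I+\sum_s\phi_s\phi_s^\top$ and the sums run over the earlier rounds of that pair. Let $\xi_s=\pi_s-\mu(f_s,x_s)$. Theorem~1 and Lemma~11 of~\cite{abbasi} state that
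\[
\Big\|\sum_s\phi_s\xi_s\Big\|_{V^{-1}}^2\le\log\det V+2\log(1/\kappa),\qquad
\sum_s\min\{1,\|\phi_s\|^2_{V_s^{-1}}\}\le2\log\det V .
\]
The first holds at all times with probability at least $1-\kappa$. The second always holds, with $V_s$ the value of $V$ before round $s$. Here $\log\det V\le D\log(1+T)$.

Take $\kappa=1/(KNT)$. The approximation errors form a vector of Euclidean norm at most one, so they add at most one to $\|\hat w-w\|_V$. With probability at least $1-1/T$, all pairs thus satisfy, at all times,
\[
|\phi^\top\hat w-\mu|\le b\,\|\phi\|_{V^{-1}}+1/T,\qquad b=C\sqrt{D\log T}.
\]
In each round, submit the grid bid that maximizes $\phi^\top\hat w+b\|\phi\|_{V^{-1}}$. On this event, the regret of the round is at most $2b\min\{1,\|\phi\|_{V^{-1}}\}+2/T+\eps_2$. Summing over rounds and the $KN$ pairs with Cauchy--Schwarz gives
\[
R(T)\le2b\sqrt{2TKND\log(1+T)}+\eps_2T+C=\tO\Big(\sqrt{T\sigma^{-d}\eps_2^{-q}}+\eps_2T\Big)=\tO(T\eps_2),
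\]
as claimed.\hfill$\square$

\end{document}
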